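# The memory cost of dynamic asynchronous iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic asynchronous iteration the iterated function changes from one epoch to the next while old messages remain in flight. Daggitt & Griffin pointed out that convergence of each epoch in isolation is therefore not a proof of correctness. We determine how much memory it can take to close this gap when each of $n$ networked nodes knows only its own input.

An iteration with $s$ bits per node that converges statically from every state can be made correct for $R$ epochs with $s+\log R+1$ bits, by stamping states with the epoch number. On a Hamiltonian network it can be made correct for all epochs with $ns$ bits, by circulating the entire global state. We prove that in the worst case these two repairs are essentially optimal. For all large $n$ and all $s\ge5\lceil\log n\rceil$ we construct a promise problem, with exponentially long inputs, that has a static solution with $s$ bits, while every solution for $R$ epochs needs $\min\{\log(R/n),\Omega(ns)\}$ bits at some node.

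The lower bound uses the fact that the model lets a node read an outdated copy of its own state. If this is forbidden, the same problem can be solved for all epochs with $s$ bits, a factor $\Theta(n)$ fewer than Daggitt & Griffin's conditions can certify.

## 1. Introduction

Consider $n$ nodes that cooperate to find a fixed point of a function $F$ on a finite product $S=S_1\times\dots\times S_n$. Node $i$ repeatedly replaces its state by

$$F_i(y_1,\dots,y_n),$$

where each $y_j$ is a state that node $j$ held at some earlier time. The classical theory [1, 2] shows that such a *static* asynchronous iteration converges if $F$ is an asynchronously contracting operator (ACO).

In applications such as routing, $F$ depends on local inputs that keep changing. Daggitt & Griffin [3, 4] model this by a *dynamic* iteration, whose time is divided into *epochs* with one function each. It is tempting to argue that if each function converges statically from every state, then the dynamic iteration converges in every sufficiently long epoch. They observed that this argument overlooks messages that survive from earlier epochs, and they gave dynamic ACO conditions that do guarantee convergence.

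This leaves open how serious the oversight is. A statically convergent iteration that fails in the dynamic model might always be close to one that succeeds. In that case the faulty argument could be rescued by a cheap general transformation.

Two transformations suggest themselves for an iteration with $s$ bits per node. The nodes can stamp their states with the epoch number, which takes $s+\log R+1$ bits for $R$ epochs (logarithms are to base 2). Or they can pass the whole global state around a Hamiltonian cycle, if the network has one, which takes $ns$ bits. The first gives up bounded memory and the second gives up distributing the computation.

This paper shows that in general there is no better option. For every $n\ge2400$ and $s\ge5\lceil\log n\rceil$ we construct a problem on a Hamiltonian network, with a one-bit answer, for which:

- there is a static solution with $s$ bits per node;
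- every dynamic solution for $R$ epochs needs, at some node, at least
$$\min\{\log(R/n),\ ns/14400\}\ \text{ bits};$$
- if every node is guaranteed to read its own current state, which the model of [3] does not assume, then $s$ bits suffice for all epochs.

In particular, moving from the static to the dynamic model can raise the memory requirement from $O(\log n)$ to $\Theta(n\log n)$ bits. The lower bound covers all solutions, however unrelated to the static one. It holds even if the nodes know the epoch number, have unlimited computing power and never fail. The example is a worst case: its inputs are exponentially long and satisfy a promise, and its network has nodes of high degree.

Section 2 recalls the model and discusses earlier work on memory. Section 3 defines what it means to solve a problem statically or dynamically. Section 4 proves the upper and lower bounds, and Section 5 lists some questions that remain.

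## 2. Asynchronous iterations

### 2.1. Model

We follow [3]. Let $V$ be the set of $n$ nodes. Times and epochs are natural numbers, and all state spaces are finite.

**Definition 1 (Schedule).** A schedule specifies the set $\alpha(t)$ of nodes activated at time $t$, the time $\beta(t,i,j)$ at which node $j$ sent the state that node $i$ reads at time $t$, the epoch $\eta(t)$, and the set $\pi(e)$ of participants in epoch $e$. It must satisfy $\beta(t+1,i,j)\le t$, and $\eta$ must be non-decreasing.

Messages may thus be lost, duplicated and reordered. No special restriction is placed on $\beta(t,i,i)$.

**Definition 2 (State function).** Let $F^{ep}:S\to S$ be the function used in epoch $e$ by participants $p$, let $\bot\in S$ be the non-participating state, and write $\rho(t)=\pi(\eta(t))$. Starting from $x$, the state of node $i$ at time $t$ is

$$
\delta_i^t(x)=\begin{cases}
\bot_i & \text{if } i\notin\rho(t)\\
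x_i & \text{else if } t=0 \text{ or } i\notin\rho(t-1)\\
\delta_i^{t-1}(x) & \text{else if } i\notin\alpha(t)\\
F_i^{\eta(t)\rho(t)}\big(\delta_1^{\beta(t,i,1)}(x),\dots,\delta_n^{\beta(t,i,n)}(x)\big) & \text{otherwise.}
\end{cases}
$$

We call the argument of the function in the last case the node's *view*. A static iteration is the special case of a single epoch in which all nodes participate.

### 2.2. Correctness

**Definition 3 (Pseudocycle).** An interval $[t_1,t_2]$ within one epoch is a pseudocycle if every participant $i$ has a time $t\in[t_1,t_2]$ such that $i$ is activated during $[t,t_2]$, and $\beta(t',i,j)\ge t_1$ for all $j$ and all $t'\ge t$.

When pseudocycles are counted, they are required to be disjoint. A *box* is a product $P=P_1\times\dots\times P_n$ of non-empty sets $P_i\subseteq S_i$.

**Definition 4 (Static convergence).** The static iteration of $F$ converges over a box $X$ if there are a fixed point $x^*$ and a number $k^*$ such that $\delta^t(x)$ is eventually equal to $x^*$, for every $x\in X$ and every schedule with at least $k^*$ pseudocycles.

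**Definition 5 (Dynamic convergence).** A dynamic iteration is convergent over a box $X$ and a set $C$ of pairs $(e,p)$ if each $(e,p)\in C$ has a fixed point $x^*_{ep}$ of $F^{ep}$ and a number $k^*_{ep}$ with the following property. For every $x\in X$ and every schedule with $\pi(e)=p$, once epoch $e$ has contained $k^*_{ep}$ pseudocycles, the state is $x^*_{ep}$ until the epoch ends.

### 2.3. Results

For a function $F$ and a box $P$, let

$$H(P)=F_1(P)\times\dots\times F_n(P).$$

The box $P$ is *closed* under $F$ if $H(P)\subseteq P$. In that case the sequence $P\supseteq H(P)\supseteq H^2(P)\supseteq\cdots$ stabilises at a box $Q$ with $H(Q)=Q$, which we call the *core* of $P$. Every fixed point in $P$ lies in every $H^k(P)$. Hence a core that consists of one state is the unique fixed point in $P$.

Taking the boxes $H^k$ in the static and dynamic ACO theorems gives the following special cases.

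**Theorem 1 ([2]; [3, Theorems 1 and 3]).**

1. If $P$ is closed under $F$ and its core is a single state, then the static iteration converges over $P$.
2. Let $X$ be a box that contains $\bot$ and is closed under every $F^{ep}$. Let $C$ be a set of pairs $(e,V)$ for which the core of $X$ under $F^{eV}$ is a single state. Then the dynamic iteration is convergent over $X$ and $C$.

We also need a fact in the other direction. It is the idea behind Üresin & Dubois's necessity theorem for finite state spaces [2], and we prove the form that we use. The *history* at time $t$ is the box whose $i$-th side is the set of states held by node $i$ up to time $t$.

**Lemma 1.** Suppose that all nodes participate, and that the history $P$ at time $t$ is closed under $F$, with core $Q$. Then the schedule can be continued, in one unending epoch that iterates $F$, so that it has infinitely many pseudocycles and each node $i$ takes every state in $Q_i$ infinitely often.

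*Proof.* Divide the times after $t$ into rounds of length $\max_i|S_i|$, and activate every node at every time. In each round let node $i$ run through all of $Q_i$. This is possible because each state in $Q_i$ equals $F_i(y)$ for some $y\in Q$, and each $y_j$ was held by node $j$ in the previous round. For the first round we use the states held up to time $t$. From the second round onwards all data read comes from the previous round, so any two consecutive rounds form a pseudocycle. ∎

### 2.4. Earlier work on memory

Algorithms whose states eventually stop changing are called *silent* in the literature on self-stabilisation. Dolev, Gouda & Schneider [5] proved memory lower bounds for them. Such bounds are now usually obtained by viewing the final state as a locally checkable certificate, or proof labelling scheme [6]. When nodes read their neighbours' current states, certificate size determines the memory needed, up to a constant factor and an additive $O(\log n)$ [7]. The stateless computation model of Dolev et al. [8] is close to that of Section 3, and they also prove lower bounds on the size of stable labels. Certificate size cannot separate static from dynamic iterations, because the fixed points of a static solution are already certificates.

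A second line of work shows that reliable delivery over reordering channels requires long headers [9, 10]. These results concern the delivery of a whole sequence of items, whereas an iteration only has to be right eventually. The idea of accumulating old messages for later use, which we need in Lemma 5, comes from this work and from the study of repeated crashes by Varghese & Jayaram [11]. On the positive side, Blin, Durand & Tixeuil [12] solve some local tasks with little memory over in-order links of unknown capacity.

We know of no earlier lower bound on the memory needed to make a statically convergent iteration dynamically convergent.

## 3. Protocols

### 3.1. Model

To compare different iterations we must fix what they compute and what each node knows. Otherwise each node could simply write down its part of the fixed point.

**Definition 6 (Problem).** A problem consists of an undirected graph on $V$, a finite set $I_i$ of inputs for each node, a set $D\subseteq I_1\times\dots\times I_n$ of *valid* inputs, an output node $o$, and an answer $f:D\to\{0,1\}$.

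**Definition 7 (Protocol).** A protocol consists of state sets $S_i$, an initial state $x^0$, a non-participating state $\bot$, an output map $S_o\to\{0,1\}$, and a rule

$$F_i^{e,\theta_i}:S\to S_i$$

for every node $i$, epoch $e$ and input $\theta_i\in I_i$. The rule may read only the states of $i$ and its neighbours. The protocol *uses* $\log\max_i|S_i|$ bits.

For an input $\theta=(\theta_1,\dots,\theta_n)$ the rules combine into a function $F^{e,\theta}:S\to S$. This function is defined whether or not $\theta$ is valid.

### 3.2. Correctness

**Definition 8 (Static solution).** A protocol is a static solution if its rules do not depend on $e$ and, for every valid $\theta$, the static iteration of $F^\theta$ converges over all of $S$ to a state with output $f(\theta)$.

This is exactly what the faulty argument of the introduction assumes.

**Definition 9 ($R$-epoch solution).** Let $1\le R\le\infty$. A protocol is an $R$-epoch solution if, for every sequence $\theta^0,\theta^1,\dots$ of valid inputs, the dynamic iteration with $F^{ep}=F^{e,\theta^e}$ is convergent over $\{x^0\}$ and $\{(e,V):e<R\}$, and each $x^*_{eV}$ has output $f(\theta^e)$.

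This asks for convergence from only one initial state, and only in epochs in which all nodes participate. Our lower bound uses only schedules in which all nodes always participate, so allowing the rules to depend on $p$ would not affect it.

## 4. Results

We first verify the two repairs. We then define the hard problem, solve it statically, and prove the lower bound.

### 4.1. Static solutions imply dynamic solutions

**Theorem 2.** Suppose that a problem has a static solution using at most $s$ bits.

1. For finite $R$ it has an $R$-epoch solution using at most $s+\log R+1$ bits.
2. If the network has a Hamiltonian cycle, it has an $\infty$-epoch solution using at most $ns$ bits.

*Proof.* (1) For valid $\theta$, let $P^\theta$ be the least box that contains $x^0$ and is closed under $F^\theta$. In a static iteration from $x^0$ the history stays inside $P^\theta$. As long as the history is not closed, one activation can enlarge it. Some schedule therefore has history $P^\theta$, and by Lemma 1 and static convergence the core of $P^\theta$ is a single state.

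The new states of node $i$ are the pairs $(e,v)$ with $e<R$ and $v\in S_i$, together with a new state $\bot_i$, which is also its initial state. In epoch $e<R$, node $i$ reads a state $(e,v)$ of node $j$ as $v$, and any other state of node $j$ as $x_j^0$. It applies its old rule and stamps the result with $e$. In later epochs it returns $\bot_i$. The output ignores the stamp.

Given a sequence of valid inputs, the box with sides

$$X_i=\{\bot_i\}\cup\{(e,v):e<R,\ v\in P_i^{\theta^e}\}$$

is closed under the function of every epoch. In epoch $e<R$, the box $H^{k+1}(X)$ lies in the copy of $H^k(P^{\theta^e})$ stamped with $e$. Theorem 1(2) now applies.

(2) Each node holds an element of $S$. Node $i$ reads the element $y$ held by its predecessor on the cycle, and adopts $y$ with its $i$-th component replaced by $F_i^{\theta_i}(y)$. The output node applies the old output map to the $o$-th component.

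Let $X$ be the entire new state space. Every state in a side of $H^k(X)$ is obtained from some element of $S$ by $k$ consecutive updates in cyclic order. Updating in cyclic order without delays is a static schedule with infinitely many pseudocycles. There are finitely many choices of starting state and starting node, so for large $k$ all of them give the fixed point of $F^\theta$. Again Theorem 1(2) applies. ∎

### 4.2. A hard problem

Fix integers $n\ge2400$ and $s\ge5\lceil\log n\rceil$, and put

$$d=\lfloor s/5\rfloor,\qquad q=2^d,\qquad u=\lfloor(n-3)/336\rfloor,\qquad m=112u,\qquad \ell=du.$$

We have not tried to optimise the constants. Since $u\ge7$, $u\ge n/400$ and $d\ge s/6$,

$$m\le n\le q\le2^{\ell/6},\qquad \ell\le q^2,\qquad \ell/6\ge ns/14400. \tag{1}$$

Let $Z\subseteq\mathbb F_q^m$ be the Reed–Solomon code obtained by evaluating the polynomials of degree less than $4u$ at $m$ distinct points. It has $2^{4\ell}$ codewords, and two distinct codewords agree in fewer than $4u=m/28$ coordinates.

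The network contains *rings* $0,\dots,m$, where ring $j$ consists of three nodes $a_j,b_j,c_j$. The other $n-3(m+1)$ nodes are spare and have no input. Node $c_j$ is adjacent only to $a_j$ and $b_j$. All nodes other than $c_0,\dots,c_m$ form a clique. Listing $b_0,c_0,a_0,\dots,b_m,c_m,a_m$ and then the spare nodes gives a Hamiltonian cycle.

The output node is $b_0$, and the inputs are as follows.

| | $a_j$ | $b_j$ | $c_j$ |
|---|---|---|---|
| $j=0$ | $W\subseteq\{1,\dots,\ell\}$ | none | $U\subseteq\{1,\dots,\ell\}$ |
| $j\ge1$ | $A\subseteq Z$ and a string $h_j$ | $B\subseteq Z$ | a string $g_j$ |

Each string consists of $q$ blocks of $\ell$ bits, and the blocks are indexed by $\mathbb F_q$.

**Definition 10 (The problem $\Pi_{n,s}$).** An input is valid if $a_1,\dots,a_m$ hold the same set $A$, the nodes $b_1,\dots,b_m$ hold the same set $B$, and one of the following holds:

- **(V1)** $U\cap W=\{w\}$ for some $w$, $A\cap B=\emptyset$, and $g_j=h_j$ for all $j\ge1$.
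- **(V0)** $U\cap W=\emptyset$, $A\cap B=\{z^*\}$ for some $z^*$, and for all $j\ge1$ the strings $g_j$ and $h_j$ differ in block $z_j^*$ and in no other block.

The answer is 1 in case (V1) and 0 in case (V0).

Let $*$ be a new symbol. The *target* $(\tau_0,\dots,\tau_m)$ of a valid input is $(w,*,\dots,*)$ in case (V1) and $(*,z_1^*,\dots,z_m^*)$ in case (V0).

Informally, $U$ and $W$ determine the answer, but their disjointness cannot be certified over the two links of $c_0$. A fixed point with answer 0 must rely on $z^*$ instead. The strings allow the nodes to find $z^*$, but they are of no use in certifying it, since the position at which they differ need not be unique. It is then left to the nodes holding $A$ and $B$ to eliminate false codewords. They can do so when only a few false symbols are in circulation, as in a static iteration, but not after many epochs.

### 4.3. The problem has a small static solution

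Orient each ring as $a_j\to b_j\to c_j\to a_j$. Each state of a node on ring $j$ carries a *symbol*. This lies in $\{1,\dots,\ell,*\}$ for $j=0$, and in $\mathbb F_q\cup\{*\}$ for $j\ge1$. Spare nodes have a single state.

Ring $j$ can find $\tau_j$ by scanning a string. Let $g_0$ be the characteristic string of $U$, and let $L_j$ be the length of $g_j$. For a position $1\le r\le L_j$ and a bit $\gamma$:

- on ring 0, the pair $(r,\gamma)$ is a *hit* if $\gamma=1$ and $r\in W$, and the *label* of $r$ is $r$;
- on ring $j\ge1$, it is a hit if $\gamma\ne h_j[r]$, and the label of $r$ is the index of its block.

Node $a_j$ can recognise hits. On a valid input, $\tau_j$ is the label of the first $r$ for which $(r,g_j[r])$ is a hit, and $\tau_j=*$ if there is none.

A state with symbol $\sigma$ is either *resting*, written $\langle\sigma\rangle$, or *searching*, written $\langle\sigma,r,\gamma\rangle$. For a node $i$ on ring $j$, let $\gamma_i(r)$ be $g_j[r]$ if $i=c_j$ and 0 otherwise. The node reads the state of its predecessor and responds as follows.

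- **(R1)** On reading $\langle\sigma\rangle$, it adopts $\langle\sigma\rangle$ if its test passes, and $\langle\sigma,1,\gamma_i(1)\rangle$ otherwise.
- **(R2)** On reading $\langle\sigma,r,\gamma\rangle$, a node $i\ne a_j$ adopts $\langle\sigma,r,\gamma_i(r)\rangle$.
- **(R3)** On reading $\langle\sigma,r,\gamma\rangle$, node $a_j$ adopts $\langle\text{label of }r\rangle$ if $(r,\gamma)$ is a hit. Otherwise it adopts $\langle*\rangle$ if $r=L_j$, and $\langle\sigma,r+1,0\rangle$ if $r<L_j$.

For its test, a node on ring $j$ takes $\sigma_j$ to be the symbol read from its predecessor. For $j'\ne j$ it takes $\sigma_{j'}$, where needed, to be the symbol read from $b_{j'}$, whether that state is resting or searching.

| Node | If $\sigma_j\ne*$, it passes when | If $\sigma_j=*$, it passes when |
|---|---|---|
| $a_0$ | $\sigma_0\in W$ | $\sigma_1\ne*$ |
| $c_0$ | $\sigma_0\in U$ | always |
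| $a_j$, $j\ge1$ | $(\sigma_1,\dots,\sigma_m)\in A$ | $\sigma_0\ne*$ |
| $b_j$, $j\ge1$ | $(\sigma_1,\dots,\sigma_m)\in B$ | always |

The tests of $b_0$ and $c_1,\dots,c_m$ always pass. The output is 1 exactly when the symbol of $b_0$ is not $*$. By (1), each node has at most $6q^4\le q^5\le2^s$ states.

Fix a valid input for the rest of this subsection. We first show that a static iteration produces few symbols, and then that so few wrong symbols cannot keep each other alive.

#### 4.3.1. Closure lemmas

Under (R2) and (R3), a searching state determines a sequence of states around its ring that ends in a resting state. We call this sequence its *run*, and the symbol of the final state its *result*. A run is *fresh* if it begins at some node $i$ with a state $\langle\sigma,1,\gamma_i(1)\rangle$. A fresh run examines the true bits of $g_j$ in order, so its result is $\tau_j$.

**Lemma 2.** Every $x\in S$ lies in a closed box in which, for each $j$, the symbols on ring $j$ come from a set $\Lambda_j$ with $\tau_j\in\Lambda_j$ and $|\Lambda_j|\le7$.

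*Proof.* Let $\Lambda_j$ consist of $\tau_j$, the symbols of the three states of $x$ on ring $j$, and the results of those that are searching. At each node of the ring, take:

- the resting states with symbol in $\Lambda_j$;
- the states at that node on fresh runs that begin with a symbol in $\Lambda_j$;
- the states at that node on the runs of the searching states of $x$.

Rule (R1) copies a resting state or begins a fresh run. Rules (R2) and (R3) continue a run. The box is therefore closed. ∎

The next lemma is a standard property of codes of large distance, of the kind used for superimposed codes [13].

**Lemma 3.** Let $K$ be the set of $z\in Z$ with $z_j\in\Lambda_j$ for all $j\ge1$. Every $z\in K$ has a coordinate in which it differs from all other members of $K$.

*Proof.* Given eight members of $K$, some two agree in each coordinate. But each of the 28 pairs agrees in fewer than $m/28$ coordinates. Hence $|K|\le7$, and there are fewer than $6m/28$ coordinates in which $z$ agrees with another member. ∎

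#### 4.3.2. Convergence

Let $Q$ be the core of the box in Lemma 2. A symbol *survives* on ring $j$ if it is carried by a state in $Q_i$ for some node $i$ of that ring. It is *wrong* if it differs from $\tau_j$.

**Lemma 4.**

1. Every searching state in $Q$ lies on a fresh run that was begun by a failed test on a view in $Q$.
2. If a wrong symbol $\sigma$ survives on ring $j$, then each node of the ring passes its test on some view in $Q$ with $\sigma_j=\sigma$.

*Proof.* As $H(Q)=Q$, every state in $Q$ is produced from a view in $Q$. Order the searching states of a ring by position, and within a position by the order $a_j,b_j,c_j$. Rules (R2) and (R3) move strictly forward in this order. Tracing a searching state backwards within $Q$ therefore ends at a failed test, applied to a resting state with the same symbol. This proves (1).

It follows that if $\sigma$ survives then $\langle\sigma\rangle\in Q_i$ for some node $i$ of the ring. If $\sigma$ is wrong, this state is not produced by (R3) from a view in $Q$, since fresh runs have result $\tau_j$. So it is produced by a passed test, and $\langle\sigma\rangle$ is also in $Q$ at the predecessor of $i$. Repeating the argument around the ring proves (2). ∎

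**Theorem 3.** $\Pi_{n,s}$ has a static solution using at most $s$ bits.

*Proof.* We first show that no wrong symbol $\sigma$ survives on any ring $j$. Each case uses Lemma 4(2).

*Case 1: $j=0$ and $\sigma\ne*$.* Both $a_0$ and $c_0$ pass $\sigma$. So $\sigma\in U\cap W$ and $\sigma=\tau_0$, a contradiction.

*Case 2: $j\ge1$ and $\sigma\ne*$.* Since $a_j$ passes $\sigma$, there is a codeword $z\in A$ with $z_j=\sigma$, all of whose symbols survive on their rings. In particular $z\in K$. By Lemma 3, choose a coordinate $j'$ in which $z$ differs from all other members of $K$.

The symbol $z_{j'}$ is wrong. In case (V1) this holds because $\tau_{j'}=*$. In case (V0) it holds because $z^*\in K$ and $z\ne z^*$. Hence $b_{j'}$ passes $z_{j'}$, and so some $z'\in B\cap K$ has $z'_{j'}=z_{j'}$. By the choice of $j'$ we have $z'=z$. Thus $z\in A\cap B$, so we are in case (V0) with $z=z^*$. Then $\sigma=\tau_j$, a contradiction.

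*Case 3: $\sigma=*$.* In case (V1) we must have $j=0$, and the test of $a_0$ requires a surviving symbol other than $*$ on ring 1. That symbol is wrong, contradicting Case 2. In case (V0) we must have $j\ge1$, and the test of $a_j$ requires a surviving symbol other than $*$ on ring 0. This contradicts Case 1.

Only the targets survive, so every test passes on every view in $Q$. By Lemma 4(1), $Q$ contains no searching state. It is therefore the single state in which each node of ring $j$ holds $\langle\tau_j\rangle$. This state has the correct output and does not depend on $x$. Theorem 1(1), applied for each of the finitely many $x\in S$, gives convergence over $S$. ∎

### 4.4. The problem has no small dynamic solution

Throughout this subsection, suppose that $\Pi_{n,s}$ has an $R$-epoch solution for which $M=\max_i|S_i|$ satisfies

$$M\le R/n\qquad\text{and}\qquad M\le2^{\ell/6}. \tag{2}$$

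The proof has three parts. A *saturation* lemma finds an epoch in which no new state can be produced. Three *existence* lemmas show that, in this epoch, certain invalid inputs have a fixed point with output 0. An *exclusion* lemma then shows that one of these inputs has no such fixed point. The protocol is never required to behave correctly on invalid inputs: its behaviour on them is forced by the locality of its rules.

We use the following theorem of Kaibel & Weltge twice.

**Theorem 4 ([14, proof of Theorem 1]).** Colour the ordered pairs of disjoint subsets of an $N$-element set with fewer than $(3/2)^N$ colours. Then there are two pairs $(A,B)$ and $(A',B')$ of the same colour with $|A\cap B'|=1$.

#### 4.4.1. Saturation lemma

**Lemma 5.** There are an epoch $e$ and a box $P$ such that, for every valid $\theta$, the box $P$ is closed under $F^{e,\theta}$ and its core is a single state with output $f(\theta)$.

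*Proof.* We build a schedule and a sequence of valid inputs together. All nodes always participate, and time 0 is in epoch 0. Write $P^{(e)}$ for the history at time $e$, so that $P^{(0)}=\{x^0\}$.

For $e=0,1,\dots$, suppose that $P^{(e)}$ is not closed under $F^{e,\theta}$ for some valid $\theta$. Set $\theta^e=\theta$ and put time $e+1$ in epoch $e$. At that time activate one node, on a view in $P^{(e)}$ that gives it a new state.

This can happen at most $n(M-1)$ times. So for some $e<nM\le R$, the box $P=P^{(e)}$ is closed under $F^{e,\theta}$ for every valid $\theta$.

Given any valid $\theta$, set $\theta^e=\theta$ and continue the schedule in epoch $e$ as in Lemma 1. By Definition 9 the state is eventually constant, with output $f(\theta)$. Every node runs through its side of the core infinitely often, so the core is this one state. ∎

Fix $e$ and $P$. From now on a *fixed point of $\theta$* means a fixed point of $F^{e,\theta}$ that lies in $P$. A valid input $\theta$ has exactly one fixed point, and its output is $f(\theta)$.

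#### 4.4.2. Existence lemmas

Uniqueness of the fixed point can be written as a linear equation, which then extends to some invalid inputs. This step is in the spirit of lower bounds for unambiguous communication protocols, see for example [15].

For $j\ge1$ and a string $g$, let $\chi_j(g)$ be the real vector indexed by $P_{a_j}\times P_{b_j}\times P_{c_j}$ defined as follows. Its entry at $(v_a,v_b,v_c)$ is 1 if the rule of $c_j$, in epoch $e$ and with input $g$, returns $v_c$ on these three states. Otherwise the entry is 0.

For a string $h$ and $v\in\mathbb F_q$, let $G(h,v)$ be the set of strings that differ from $h$ in block $v$ and in no other block. Note that $h\notin G(h,v)$.

**Lemma 6.** For each $j\ge1$ there is a string $h_j^*$ such that, for every $v\in\mathbb F_q$, the vector $\chi_j(h_j^*)$ is an affine combination of the vectors $\chi_j(g)$ with $g\in G(h_j^*,v)$.

*Proof.* Call $h$ *bad for $v$* if $\chi_j(h)$ is not such a combination over $G(h,v)$. Partition the strings into classes of size $2^\ell$ according to their contents outside block $v$.

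If $h$ is bad for $v$, then $(1,\chi_j(h))$ is not in the linear span of the corresponding vectors for the other strings in its class. The vectors of the bad strings in a class are therefore linearly independent, and there are at most $M^3+1$ of them. By (1) and (2), the fraction of strings that are bad for some $v$ is at most

$$\frac{q(M^3+1)}{2^\ell}\le\frac{2\cdot2^{2\ell/3}}{2^\ell}<1.\qquad∎$$

Write $[A,B,U,W]$ for the input with these four sets and with $g_j=h_j=h_j^*$ for all $j\ge1$. It is valid exactly when $A\cap B=\emptyset$ and $|U\cap W|=1$.

**Lemma 7.** If $|A\cap B|=1$ and $U\cap W=\emptyset$, then $[A,B,U,W]$ has a fixed point with output 0.

*Proof.* Let $A\cap B=\{z^*\}$. Replace the inputs of $c_1,\dots,c_m$ by arbitrary strings $g_1,\dots,g_m$, and keep all other inputs. Let $\Phi(g_1,\dots,g_m)$ be the number of fixed points with output 0.

Let $Y$ be the set of $x\in P$ that have output 0 and are left unchanged by the rule of every node other than $c_1,\dots,c_m$. This set does not depend on the $g_j$, and

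$$\Phi(g_1,\dots,g_m)=\sum_{x\in Y}\ \prod_{j=1}^m\chi_j(g_j)(x_{a_j},x_{b_j},x_{c_j}).$$

Hence $\Phi$ is a multilinear function of $\chi_1(g_1),\dots,\chi_m(g_m)$.

If $g_j\in G(h_j^*,z_j^*)$ for all $j$, then the input satisfies (V0), and so $\Phi=1$. By Lemma 6 we can write

$$\chi_j(h_j^*)=\sum_{g\in G(h_j^*,z_j^*)}\lambda_j(g)\chi_j(g),\qquad\text{with }\sum_g\lambda_j(g)=1.$$

Therefore

$$\Phi(h_1^*,\dots,h_m^*)=\sum_{g_1,\dots,g_m}\lambda_1(g_1)\cdots\lambda_m(g_m)\,\Phi(g_1,\dots,g_m)=1.\qquad∎$$

**Lemma 8.** If $|A\cap B|=1$, then there are sets $U,W$ with $|U\cap W|=1$ such that $[A,B,U,W]$ has a fixed point with output 0.

*Proof.* For each disjoint pair $(U,W)$ choose a fixed point $x(U,W)$ as in Lemma 7. Colour the pair by the states of $a_0,b_0,c_0$ in $x(U,W)$. There are at most $M^3\le2^{\ell/2}<(3/2)^\ell$ colours. Theorem 4 gives pairs $(U,W)$ and $(U',W')$ of the same colour with $|U\cap W'|=1$.

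The inputs $[A,B,U,W']$ and $[A,B,U',W']$ differ only at $c_0$. This node sees the same three states in $x(U',W')$ as in $x(U,W)$, so with input $U$ its rule leaves it unchanged. Hence $x(U',W')$ is a fixed point of $[A,B,U,W']$, and it has output 0. ∎

#### 4.4.3. Exclusion lemma

The next lemma exploits the difference between dynamic and static solutions. In Lemma 5 a single box collapses to a point, and the record of this collapse is much shorter than the inputs. In the static solution, different starting states required different boxes.

**Lemma 9.** There are sets $A,B$ with $|A\cap B|=1$ such that, whenever $|U\cap W|=1$, every fixed point of $[A,B,U,W]$ has output 1.

*Proof.* The *trace* of an input $\theta$ is the sequence $P,H(P),H^2(P),\dots$ formed with $F^{e,\theta}$. We use two properties of traces.

First, valid inputs have at most $(nM)^{nM}$ different traces. Such a trace is decreasing, and is constant after at most $n(M-1)$ steps. It is determined by saying, for each of at most $nM$ pairs of a node and a state, at which step that state disappears, if at all.

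Second, suppose that $\theta$ and $\theta'$ have the same trace, and that at each node $\theta''$ agrees with one of them. Then $\theta''$ has the same trace too. This follows by induction, since the $i$-th side of each box depends only on the previous box and the input of node $i$.

Now colour each disjoint pair $A,B\subseteq Z$ by the list of the traces of the valid inputs $[A,B,U,W]$, taken over all $U,W$ with $|U\cap W|=1$. The list has at most $4^\ell$ entries. By (1) and (2), the logarithm of the number of colours is at most

$$4^\ell\,nM\log(nM)\le4^\ell(nM)^2\le2^{8\ell/3}<\tfrac12\,2^{4\ell}<|Z|\log(3/2).$$

Theorem 4 gives pairs $(A,B)$ and $(A',B')$ of the same colour with $|A\cap B'|=1$.

Let $|U\cap W|=1$. No node holds both of the subsets of $Z$, so by the second property $[A,B',U,W]$ has the same trace as $[A,B,U,W]$. By Lemma 5 this trace ends in a single state with output 1. A fixed point belongs to every box of the trace, so it must be that state. The sets $A$ and $B'$ are as required. ∎

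#### 4.4.4. The lower bound

**Theorem 5.** Let $n\ge2400$, $s\ge5\lceil\log n\rceil$ and $1\le R\le\infty$. Every $R$-epoch solution of $\Pi_{n,s}$ uses more than

$$\min\{\log(R/n),\ ns/14400\}$$

bits.

*Proof.* Lemmas 8 and 9 contradict each other, so (2) is impossible. Thus $\log M>\min\{\log(R/n),\ell/6\}$, and the result follows from (1). ∎

Theorems 2, 3 and 5 together determine the worst-case cost of making an $s$-bit static solution dynamic, for $n$ and $s$ as above. For $R\le2^{ns/14400}$, stamping with epoch numbers is optimal up to an additive $s+\log n+1$ bits. On Hamiltonian networks and for all $R\ge2^s$, including $R=\infty$, the worst-case number of bits is

$$\Theta\big(\min\{\log R,\ ns\}\big).$$

Convergence was used only in Lemma 5. The bound therefore also holds if we merely ask that the state become constant, with the right output, in an unending epoch $e<R$ with infinitely many pseudocycles.

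### 4.5. Nodes that know their own state

Call a schedule *self-aware* if $\beta(t+1,i,i)=t$ for all $i$ and $t$. The schedule in Lemma 1 need not be self-aware. This makes no difference to protocols whose rules ignore the node's own state, such as the one in Section 4.3, and for those Theorem 5 holds on self-aware schedules as well. For general protocols it does make a difference.

**Theorem 6.** If only self-aware schedules are allowed, then $\Pi_{n,s}$ has an $\infty$-epoch solution using at most $s$ bits.

*Proof.* We scan the strings by query and reply, in the way that identifiers are compared in [12]. Node $a_j$ holds a symbol $\sigma_j$ and a pointer $r\in\{0,\dots,L_j\}$, where 0 means that it is resting. Node $c_j$ reads the pointer and adopts the reply $(r,g_j[r])$, with $g_j[0]=0$. Five nodes also hold a flag, which they recompute at each activation. The flag is up:

- at $c_0$ if $\sigma_0\in U$;
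- at $a_0$ if the flag of $c_0$ is up, $\sigma_0\in W$ and $\sigma_1=\dots=\sigma_m=*$;
- at $b_1$ if $(\sigma_1,\dots,\sigma_m)\in B$;
- at $a_1$ if the flag of $b_1$ is up, $(\sigma_1,\dots,\sigma_m)\in A$ and $\sigma_0=*$;
- at $b_0$ if the flag of $a_0$ is up. This flag is the output.

A resting $a_j$ begins a search, by setting its pointer to 1, if it sees the flags of $a_0$ and $a_1$ both down. With pointer $r>0$ it waits for a reply with position $r$. It then proceeds as in (R3): it either increments the pointer, or sets its symbol and rests. Each node has at most $8q^4\le2^s$ states.

Consider an epoch with a valid input in which all nodes participate. Say that something happens *soon* if it happens within a number of pseudocycles bounded in terms of $n$ and $s$.

Soon every reply that is read is truthful for the current input. If a pointer stays at $r>0$, a reply for $r$ is soon read. Since $a_j$ always reads its own current pointer, every search therefore ends soon. So soon all searches that might have used an untruthful reply are over, and every later search on ring $j$ ends with $\tau_j$. From then on each symbol changes at most once, and only to its target.

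While the symbols remain constant, the flags soon settle. One of the flags of $a_0$ and $a_1$ then is up exactly when all the symbols equal their targets. Hence if some symbol is wrong, a symbol soon changes, for otherwise a node with a wrong symbol would complete a search. After at most $m+1$ changes all symbols are right.

Soon afterwards every $a_j$ always sees one of the two flags up, so no further searches begin. The remaining searches end and the replies settle. The resulting state is a fixed point that depends only on the input and has the correct output. ∎

The dynamic ACO conditions of [3], and their metric (AMCO) variant, imply convergence on all schedules. By Theorem 5, any protocol for $\Pi_{n,s}$ that they certify for all epochs and all sequences of valid inputs uses $\Omega(ns)$ bits. On self-aware schedules, relying on these conditions can therefore cost a factor $\Theta(n)$ in memory.

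## 5. Conclusion

The step from static to dynamic convergence cannot be justified by any cheap general transformation. In the worst case a protocol must spend about as much memory as it takes to number its epochs, until this is comparable to storing the state of the whole network. The bound applies to convergence itself, so no weakening of the dynamic ACO conditions can avoid it within the model of [3].

Several questions remain. Our example has exponentially long inputs, nodes of high degree and a promise on its inputs, and we do not know whether a similar gap exists without these features. The lower bound concerns the largest state at any node, and we have not determined the cost in total memory. The matching upper bound of $ns$ bits uses a Hamiltonian cycle, so other networks might be more expensive still.

Finally, Theorem 6 treats only one problem. It would be useful to know whether every static solution can be made dynamic cheaply on self-aware schedules, and to have convergence conditions that take advantage of them.
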